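# A Sharp Threshold for the Termination of Sequential Minimal Optimization Under General Linear Constraints, With Application to SVM+

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sequential Minimal Optimization* (SMO) stops after finitely many iterations, whichever violating pairs it selects. This was proved for the Support Vector Machine (SVM) by Keerthi and Gilbert [1], and for the one-class SVM with privileged information (OC-SVM+) by Lange et al. [3]. In the supervised model with privileged information (SVM+), two equality constraints share their variables. The proof of Pechyony et al. [4] for that model forbids steps shorter than some $\kappa>0$, and the case $\kappa=0$ was left open.

In this paper, we determine when SMO stops without such a safeguard under arbitrary linear constraints. Let $\chi$ be the circuit imbalance of the constraint matrix in the 1-norm. If every working set has at least a fraction $\sigma>1-2/\chi$ of the largest violation, then SMO stops within an explicit polynomial number of iterations, and it converges linearly on every convex quadratic program over a polytope. The threshold is sharp for every integer $\chi\ge3$. For SVM+ it equals $1/3$, and below it SMO can stall at a non-optimal point on a sample of four examples. We also characterize the matrices for which arbitrary violating working sets are safe. Up to redundant variables, they are exactly those whose constraints have disjoint supports.

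## I. Introduction

### A. Privileged information and coupled constraints

*Learning Using Privileged Information* (Vapnik and Vashist [6]) supplies a learner with extra features during training only. In the dual problem of an SVM, these features bring a second family of coefficients and a second equality constraint.

In OC-SVM+, each constraint involves its own family. Two coefficients at a time can therefore be updated, as in the original SMO of Platt [7]. Lange et al. [3] used this to prove finite-time convergence. Their argument needs only that each selected pair violates the optimality conditions by more than a tolerance $\tau$. This leaves an implementation free to use caches and selection heuristics.

In SVM+ the constraints are coupled, and some irreducible working sets have three coefficients. The same difficulty appears whenever a kernel model is given several unregularized parameters, since each of them adds a dual equality.

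### B. Clipped steps

An SMO step is *clipped* when a coefficient reaches its bound. Such a step can be arbitrarily short even if the violation is large. An infinite sequence of clipped steps might thus converge to a non-optimal point.

Bordes et al. [8] exclude this by admitting only directions along which a step longer than $\kappa>0$ is feasible. The SVM+ algorithms of Pechyony et al. [4], [5] rest on this device, and Lange et al. [3] record $\kappa=0$ as an open problem. Behind it lies a general question: for which constraints and which selection rules does SMO stop on its own, and how soon?

### C. Paper contribution and structure

We study SMO over an arbitrary polytope, with the circuits of the constraint matrix as working sets.

1. Any rule that attains a fraction $\sigma>1-2/\chi$ of the largest violation stops, with an explicit iteration bound (Theorem 1). No convexity, separability or nondegeneracy is needed.
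2. The threshold cannot be lowered, the bound for the most violating circuit is tight, and the 1-norm cannot be replaced by any other $p$-norm (Theorem 2).
3. The theorem of Keerthi and Gilbert holds exactly for constraints that split into disjoint single equations (Theorem 3). Thus OC-SVM+ already has the most general structure for which it is true.
4. For SVM+ with $\kappa=0$, arbitrary violating working sets can fail, and the threshold is $1/3$. Termination also holds if two members of each triple are chosen by the first-order rule (Theorem 4).

Section II reviews earlier work, and Section III states the models. Section IV gives the algorithm and its convergence. Section V shows the limits of convergence, and Section VI treats SVM+. Sections VII and VIII contain the discussion and conclusion. The proofs are in Appendix B.

## II. Related work

### A. SMO in SVM models

For one equality constraint, termination with arbitrary violating pairs is due to Keerthi and Gilbert [1], with a correction by Takahashi and Nishi [2]. Lin [9] proved asymptotic convergence for gradient-based selection. Chen et al. [10] studied pairs that attain a constant fraction of the largest violation, a class that includes the second-order rule of Fan et al. [11]. Our $\sigma$-rule extends their notion. List and Simon [12] obtained convergence rates for the pair rules used in LIBSVM. List [13] characterized the quadratic problems that can be solved with pairs. Our Theorem 3 answers a different question, since it allows irreducible working sets of any size.

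For several equality constraints, List and Simon [14] gave polynomial bounds for rate-certifying working sets, and Tseng and Yun [15] analyzed selection by a constrained quadratic model. Ramesh et al. [16] proposed a constrained 1-norm model for a single equality. Like the safeguard $\kappa$, these rules take the distances to the bounds into account. Our rules need only the gradient and the list of variables that are at a bound. We know of no earlier iteration bound for such rules with general constraints and a nonseparable objective. Wolfe [17] showed that Euclidean gradient methods of this kind can stall.

### B. Augmentation along circuits

For a linear objective, SMO becomes circuit augmentation. Ford and Fulkerson [18] and Zwick [19] gave flow networks on which arbitrary augmentation never ends. Backman and Huynh [20] simulated Euclid's algorithm by augmenting paths, and we borrow this idea for one of our examples.

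Steepest augmentation does terminate. This was shown for flows by Edmonds and Karp [21] and Goldberg and Tarjan [22], and for linear programs by Bland and by De Loera et al. (see [23]). Ekbatani et al. [24] bounded the number of steps through the circuit imbalance. Karzanov and McCormick [25] treated separable convex objectives.

From [22] and [24] we take the idea of freezing the dual multipliers during a phase. The new ingredient is a potential that allows a variable to reach a bound and leave it many times within a phase. It leads to the exact threshold, and it tolerates the drift of the gradient.

## III. Optimization models

### A. General formulation

We consider

$$
\min_{z\in\mathcal F}F(z),\qquad 
\mathcal F=\{z\in\mathbb R^n:\ Az=b,\ \ z_i^-\le z_i\le z_i^+\}. \tag{1}
$$

Here $z_i^-<z_i^+$, infinite bounds are allowed, and $\mathcal F$ is nonempty and bounded. The objective is differentiable, and $L>0$ is a constant such that

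$$
\|\nabla F(z)-\nabla F(z')\|_\infty\le L\|z-z'\|_1,\qquad z,z'\in\mathcal F. \tag{2}
$$

For a quadratic objective with Hessian $Q$, any positive $L\ge\max_{i,j}|Q_{ij}|$ will do. We write $F_{\min}$ for the optimal value, $D$ for the diameter of $\mathcal F$ in the 1-norm, and $w=\min_i(z_i^+-z_i^-)\in(0,\infty]$.

A *circuit* is a nonzero $d\in\ker A$ whose support is minimal under inclusion. The supports of circuits are the irreducible working sets. Up to scaling, there are finitely many circuits. The *imbalance* of $A$ is the least $\chi\ge2$ such that

$$
\|d\|_1\le\chi\,|d_i|\qquad\text{for every circuit } d \text{ and every } i \text{ with } d_i\ne0. \tag{3}
$$

For a totally unimodular matrix with $m$ rows, $\chi\le m+1$.

We use the classical *conformal decomposition* [24, Lemma 2.1]. Every vector $d$ of a linear subspace is a sum of minimal-support vectors of that subspace, whose nonzero entries have the same signs as the corresponding entries of $d$.

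### B. SVM models with privileged information

The constraints of OC-SVM+ are $\sum_i\alpha_i=\sum_i\delta_i=\nu l$. Its circuits are the $\alpha$-pairs and the $\delta$-pairs, so $\chi=2$.

For a sample $(x_i,x_i^*,y_i)$, $i=1,\dots,l$, containing both labels $y_i=\pm1$, the dual of SVM+ is

$$
\begin{aligned}
\min_{\alpha,\beta\ge0}\quad&\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK(x_i,x_j)-\sum_i\alpha_i\\
&+\frac1{2\gamma}\sum_{i,j}(\alpha_i+\beta_i-C)(\alpha_j+\beta_j-C)K^*(x_i^*,x_j^*),\\
\text{s.t.}\quad&\sum_iy_i\alpha_i=0,\qquad\sum_i(\alpha_i+\beta_i-C)=0.
\end{aligned} \tag{4}
$$

We use the variables $z=(\alpha,\beta/2)$. They form three groups: $G_+$ and $G_-$ contain the $\alpha_i$ with $y_i=1$ and $y_i=-1$, and $G_*$ contains the $\beta_i/2$. The constraints become

$$
\sum_{i\in G_+\cup G_*}z_i=\sum_{i\in G_-\cup G_*}z_i=\frac{lC}{2}.
$$

A circuit is either a *pair*, with entries $(1,-1)$ inside one group, or a *triple*, with entries $\pm(1,1,-1)$ in $G_+,G_-,G_*$. Hence $\chi=3$. Also $n=2l$, $w=\infty$ and $D\le2lC$, and we may take

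$$
L=\max_iK(x_i,x_i)+\frac4\gamma\max_iK^*(x_i^*,x_i^*). \tag{5}
$$

## IV. SMO algorithm for general constraints

### A. Violating circuits

A *move* is a pair $(i,s)$ with $s\in\{+,-\}$, where $s$ also stands for $\pm1$. The move is *closed* at $z$ if $z_i=z_i^s$, and *open* otherwise. A direction $d\in\ker A$ *uses* the moves $(i,\operatorname{sign}d_i)$ with $d_i\ne0$. It is *feasible* if all these moves are open. Its *violation* is

$$
v(z,d)=-\frac{\nabla F(z)\cdot d}{\|d\|_1}.
$$

Let $V(z)$ be the largest violation of a feasible circuit, or $0$ if none is positive. Put $V_{\max}=\sup_{\mathcal F}V$.

**Lemma 1.** *Let $z\in\mathcal F$ and $g=\nabla F(z)$. Then*

*(a) $-g\cdot d\le V(z)\|d\|_1$ for every feasible direction $d$;*

*(b) $V(z)$ is the least $\varepsilon\ge0$ for which some vector $\pi$ satisfies $-s(g-A^{\mathsf T}\pi)_i\le\varepsilon$ for all open moves $(i,s)$.*

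So $V(z)\le\tau$ says that the Karush–Kuhn–Tucker conditions hold with tolerance $\tau$. For a classical SVM, $V$ is half the violation of the worst pair. In general, a most violating circuit is obtained from the linear program in the proof of Lemma 1, which has one more row than $A$.

### B. Optimization algorithm

> **SMO with the $\sigma$-rule**
>
> **Input:** $z(0)\in\mathcal F$, $\sigma\in(0,1]$, $\tau>0$.
>
> For $k=0,1,\dots$, while $V_k:=V(z(k))>\tau$:
>
> 1. Select any feasible circuit $d(k)$ with $\|d(k)\|_1=1$ and violation $v_k\ge\sigma V_k$.
> 2. Set $z(k+1)=z(k)+t_kd(k)$.

The step is clipped if $t_k$ equals the largest feasible step $t_k^{\max}$. We require that

$$
F(z(k))-F(z(k+1))\ge\tfrac12v_kt_k, \tag{6}
$$

$$
t_k\ge v_k/L\quad\text{unless the step is clipped.} \tag{7}
$$

For a quadratic or linear objective we always use exact line search. With $q=d(k)^{\mathsf T}Qd(k)\le L$, it gives $t_k=\min\{v_k/q,t_k^{\max}\}$ if $q>0$, and $t_k=t_k^{\max}$ otherwise. The decrease is $v_kt_k-qt_k^2/2$, so (6) and (7) hold. For other objectives they hold with $t_k=\min\{v_k/L,t_k^{\max}\}$, by (2). No lower bound is imposed on a clipped step.

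### C. Finite-time convergence

Put $\Delta=F(z(0))-F_{\min}$, and assume that $V_0>\tau$.

**Theorem 1.** *Let*

$$
\eta:=\sigma-\Bigl(1-\frac2\chi\Bigr)>0.
$$

*If $\sigma<1$, let $L$ also satisfy $L\ge V_{\max}/w$. Then SMO with the $\sigma$-rule stops after*

$$
N\le\frac{48\,n}{\chi\eta^2}\left(1+\ln\frac{V_0}{\tau}+\frac{5LJ}{\sigma}\right) \tag{8}
$$

*iterations, where one may take*

*(a) $J=\Delta/\tau^2$ for every objective;*

*(b) $J=2D/\tau$ for a convex objective;*

*(c) $J=\bigl(1+2\ln(V_0/\tau)\bigr)/\mu$ if $V^2\ge\mu(F-F_{\min})$ on $\mathcal F$ for some $\mu>0$.*

The extra condition on $L$ can always be met, because (2) and (7) survive an increase of $L$. It is void for SVM+. For the most violating circuit, $\sigma=1$, the factor in front of (8) is $12n\chi$, and the widths of the bounds play no role.

**Corollary 1.** *Let $F$ be any convex quadratic function, $\sigma>1-2/\chi$ and $\tau=0$. Then the algorithm either stops at an optimal solution or converges to one at a linear rate.*

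To prove the theorem, we cut the run into consecutive *phases*. Suppose that a phase begins at iteration $a$, and put $W=V_a$. The phase consists of the iterations $a,\dots,e-1$, where $e>a$ is the first index at which one of the following happens:

- the length $T=t_a+\dots+t_{e-1}$ exceeds $\eta W/(8L)$;
- $V_e<(1-\eta/8)W$;
- the algorithm stops.

**Lemma 2.** *Under the assumptions of Theorem 1, every phase has the following properties:*

*(a) it contains at most $6n/(\chi\eta)$ iterations;*

*(b) $V_e\le W+LT$;*

*(c) $F(z(a))-F(z(e))\ge\frac7{16}\sigma WT$.*

The threshold enters through (a). The multipliers at the start of the phase give each move a price, and the prices of two opposite moves add up to $2$. Reaching a bound and later leaving it therefore costs $2$. The $\sigma$-rule limits the total price of one step to about $\chi(1-\sigma)$. If this is less than $2$, the run cannot keep paying for one clipping per step.

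## V. Limits of convergence

### A. A run that performs Euclid's algorithm

Fix an integer $\chi\ge3$. Take nonnegative variables $u_j,u_j'$, $j=0,\dots,\chi-1$, and the problem

$$
\min\ u_0+u_0'+\sum_{j\ge1}(u_j-u_j')\qquad\text{s.t.}\quad u_0+u_0'+u_j+u_j'=4,\quad j\ge1. \tag{9}
$$

A circuit is supported either on some $\{u_j,u_j'\}$, or on one variable for each $j$. Its nonzero entries have equal magnitude, so the imbalance is $\chi$.

Start from $u_0=0$, $u_0'=1$, any $u_1,u_2\in(0,1)$ with irrational ratio, and $u_j=2$ for $j\ge3$. Repeat the following two steps.

1. Lower all $u_j$ with $j\ge1$ and raise $u_0$. This step is clipped after a change of $\theta=\min\{u_1,u_2\}$. Let $u_i$ be the variable that becomes zero.
2. Lower $u_0$, raise $u_i$, and raise all $u_j'$ with $j\ge1$, $j\ne i$. This step is clipped after the same change $\theta$.

A round replaces the larger of $u_1,u_2$ by their difference. It also preserves $u_j\ge u_1+u_2$ for $j\ge3$, so these variables never clip. The ratio $u_1/u_2$ stays irrational, and the run is infinite.

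Each round reduces $u_1+u_2$ by $\theta$, so the changes are summable and $\min\{u_1,u_2\}\to0$. In fact both variables tend to zero, since otherwise the smaller one would eventually be constant.

### B. Sharpness

**Theorem 2.**

*(a) For every integer $\chi\ge3$, there is a linear problem of imbalance $\chi$ on which the $\sigma$-rule with $\sigma=1-2/\chi$ has an infinite run for every $\tau<1$. Its limit is not optimal.*

*(b) Let $n\ge4$, $\chi\ge4$ and $L,\tau>0$. There are convex quadratic problems with these parameters, with $V_0\le4\tau$ and with arbitrarily large $D$ and $\Delta$, on which a run with $\sigma=1$ takes*

$$
N\ge\frac{(n-2)(\chi-1)L}{48}\max\left\{\frac{\Delta}{\tau^2},\frac D\tau\right\}
$$

*iterations.*

*(c) For every $p\in(1,\infty]$, there is a linear problem with eight variables on which selecting the feasible circuit with the largest $-\nabla F\cdot d/\|d\|_p$ gives an infinite run, with $V_k\ge1/2$ and a non-optimal limit. On a strictly convex quadratic problem, the same can happen when one selects the feasible descent circuit with the largest unclipped gain $(\nabla F\cdot d)^2/(2d^{\mathsf T}Qd)$.*

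By (b), the bounds (a) and (b) of Theorem 1 are tight for $\sigma=1$ up to an absolute constant. By (c), the second-order criterion of Fan et al. [11] cannot be used on its own under general constraints.

### C. Arbitrary violating circuits

A *free run* selects, at each iteration, any feasible circuit with violation greater than $\tau$, and takes a step satisfying (6) and (7). This is the setting of Keerthi and Gilbert [1].

To describe when free runs are finite, we first remove redundant variables. Delete the coordinates that vanish on $\ker A$. From every class of coordinates that are proportional on $\ker A$, keep one. Let $\mathcal K$ be the projection of $\ker A$ onto the remaining coordinates. We say that $A$ *splits* if $\mathcal K$ is defined by a possibly empty system of equations with pairwise disjoint supports.

**Theorem 3.** *For a real matrix $A$, the following are equivalent:*

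*(a) every free run is finite, for every problem (1) with matrix $A$ and every $\tau>0$;*

*(b) the same holds for linear objectives;*

*(c) $A$ splits.*

The matrices of the classical SVM, the one-class SVM and OC-SVM+ split. The implication (c)$\Rightarrow$(a) is essentially the result of [1]–[3]. The new part is the converse.

## VI. SMO for SVM+

For a group $G$, let $M_G$ be the largest partial derivative of $F$ among the positive variables of $G$, or $-\infty$ if there are none. Let $m_G$ be the smallest partial derivative in $G$. Then

$$
V=\max\left\{0,\ \max_G\frac{M_G-m_G}2,\ \frac{M_{G_+}+M_{G_-}-m_{G_*}}3,\ \frac{M_{G_*}-m_{G_+}-m_{G_-}}3\right\}.
$$

Given the gradient, the $\sigma$-rule thus costs $O(l)$ operations. We call the member of a triple in $G$ *extreme* if it is lowered and attains $M_G$, or is raised and attains $m_G$.

**Theorem 4.** *Consider SMO for (4) with exact line search and $\kappa=0$.*

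*(a) For $\sigma>1/3$ and $L$ from (5), the $\sigma$-rule stops after at most*

$$
\frac{32\,l}{(\sigma-1/3)^2}\left(1+\ln\frac{V_0}\tau+\frac{60\,LlC}{\tau}\right)
$$

*iterations.*

*(b) Take $x=(5,1,-5,-1)$, $y=(1,1,-1,-1)$, the linear kernel $K$ and $C=1/8$. Let the privileged features, $K^*$ and $\gamma$ be arbitrary. For all $\sigma<1/3$ and $\tau<1/6$, there is an infinite free run that obeys the $\sigma$-rule and converges to a point with $V=1/2$. There are also arbitrarily long runs of this kind from rational starting points.*

*(c) Fix two of the three groups. A free run is finite if, in every selected triple, the members of these two groups are extreme. The pairs and the third members of the triples may be chosen arbitrarily.*

Part (c) covers the usual pattern of second-order selection, in which one takes a most violating triple and then reselects its member in one fixed group. To our understanding, the alternating SMO of [4], [5] follows this pattern.

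## VII. Discussion and future work

The results give a simple design rule. If the constraints split, any violating working set found in a cache may be accepted. If they do not, a heuristic is made safe by comparing its candidate with the most violating circuit. For SVM+, it is enough to reject candidates that have less than half of the largest violation.

Three limitations should be noted. First, $1-2/\chi$ is the exact threshold for the class of matrices with a given integer imbalance, and for SVM+. An individual matrix may have a smaller threshold, and we do not know how to compute it. Second, (8) concerns selection by the gradient alone. Rules that use the distances to the bounds, such as that of [14], avoid the factor $\chi$. Third, we treat one-dimensional steps along circuits. The reducible four-variable working sets and the conjugate directions of [4], [5] are not covered.

## VIII. Conclusion

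SMO needs no minimal step size under any linear constraints, provided that each working set has a fraction $\sigma>1-2/\chi$ of the largest violation in the 1-norm. This threshold is sharp, and for SVM+ it equals $1/3$. Complete freedom in choosing violating working sets, as in the classical SVM and OC-SVM+, is available exactly when the constraints split.

## Appendix A. Abbreviations

| Abbreviation | Meaning |
|---|---|
| OC-SVM+ | One-class SVM with privileged information |
| SMO | Sequential Minimal Optimization |
| SVM | Support Vector Machine |
| SVM+ | Supervised SVM with privileged information |

## Appendix B. Proofs

### Proof of Lemma 1

Decompose a feasible $d$ conformally into circuits. They are feasible, and their 1-norms add up to $\|d\|_1$. This gives (a).

For (b), let $A_i$ be the columns of $A$. Consider the following linear program, with one variable $\xi_{is}\ge0$ for each open move:

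$$
\max\ -\sum s\,g_i\xi_{is}\qquad\text{s.t.}\quad\sum s\,A_i\xi_{is}=0,\quad\sum\xi_{is}\le1.
$$

Each feasible $\xi$ gives a feasible direction $d_i=\sum_ss\,\xi_{is}$ with $\|d\|_1\le1$. Every feasible circuit of unit norm arises in this way. By (a), the optimal value is $V(z)$. The dual program is the minimization in (b). ∎

### Proof of Lemma 2

Write $g(k)=\nabla F(z(k))$. Note that $\eta\le\sigma\le1$ and $\chi\eta\le2$. By the definition of a phase and by (2), each of its iterations satisfies

$$
\|g(k)-g(a)\|_\infty\le\frac{\eta W}8,\qquad v_k\ge\sigma\Bigl(1-\frac\eta8\Bigr)W\ge\frac78\sigma W. \tag{10}
$$

Summing (6) over the phase gives (c), once the phase is known to be finite.

*Prices.* Take $\pi$ from Lemma 1(b) at $z(a)$, and define

$$
c(i,s)=1+\frac{s\,(g(a)-A^{\mathsf T}\pi)_i}{W}.
$$

Then $c(i,+)+c(i,-)=2$, and every move open at $z(a)$ has a nonnegative price.

We claim that all open moves still have nonnegative prices after each step of the phase. Suppose that this holds at $z(k)$. Put $d=d(k)$ and $s_i=\operatorname{sign}d_i$. By (10), $-g(a)\cdot d\ge(\sigma-\eta/4)W$. Since $Ad=0$ and $\|d\|_1=1$,

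$$
\sum_{d_i\ne0}|d_i|\,c(i,s_i)=1+\frac{g(a)\cdot d}W\le1-\sigma+\frac\eta4=\frac2\chi-\frac{3\eta}4.
$$

All terms are nonnegative, and $|d_i|\ge1/\chi$ by (3). Hence

$$
P_k:=\sum_{d_i\ne0}c(i,s_i)\le2-\frac{3\chi\eta}4. \tag{11}
$$

In particular, every used move has a price in $[0,2]$. A move opened by the step is the opposite of a used move, so its price is nonnegative. This proves the claim.

*Potential.* Define

$$
\Psi(z)=\sum_{(i,s)\text{ closed at }z}\min\{c(i,-s),2\}.
$$

The opposite of a closed move is open. Therefore $0\le\Psi\le2n$ throughout the phase.

Let $k$ be an iteration of the phase other than the last. Then $t_k\le\eta W/(8L)<v_k/L$, so the step is clipped by (7). It closes some used move $(i,s_i)$, which adds $2-c(i,s_i)$ to $\Psi$. Any other move that it closes adds a nonnegative amount. Each variable $j$ that leaves a bound removes $c(j,s_j)$ from $\Psi$.

If $\sigma<1$, then $t_k\le W/(8L)<w$. So the variable $i$ did not start at its opposite bound, and it differs from every such $j$. By (11),

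$$
\Psi(z(k+1))-\Psi(z(k))\ge2-P_k\ge\frac{3\chi\eta}4.
$$

If $\sigma=1$, then $\chi\eta=2$ and $P_k\le1/2$. The increase is then at least $2-2P_k\ge1=\chi\eta/2$, even if $i$ crosses from one bound to the other.

In both cases $\Psi$ grows by at least $\chi\eta/2$. The phase therefore has at most $4n/(\chi\eta)+1\le6n/(\chi\eta)$ iterations. This proves (a), and with it (c).

Finally, every move open at $z(e)$ has a nonnegative price, and $\|g(e)-g(a)\|_\infty\le LT$. Lemma 1(b) with the same $\pi$ gives (b). ∎

### Proof of Theorem 1

Consider the first $M$ phases of the run. Let $W_r$ and $T_r$ be the initial violation and the length of phase $r$. Let $h_r$ and $h_{r+1}$ be the values of $F-F_{\min}$ at its start and its end. Put

$$
Y=\sum_{r=1}^M\frac{LT_r}{W_r}.
$$

In each of the three cases, $V\ge\varphi(F-F_{\min})$ for a nondecreasing function $\varphi$. In (a) we take $\varphi=0$, and in (c) we take $\varphi(h)=\sqrt{\mu h}$. In (b) we take $\varphi(h)=h/D$. Indeed, for an optimal $\hat z$, convexity and Lemma 1(a) give

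$$
F(z)-F_{\min}\le-\nabla F(z)\cdot(\hat z-z)\le V(z)\|\hat z-z\|_1. \tag{12}
$$

Since also $W_r>\tau$, Lemma 2(c) yields

$$
Y\le\frac{16L}{7\sigma}\sum_r\frac{h_r-h_{r+1}}{W_r^2}
\le\frac{16L}{7\sigma}\int_0^\Delta\frac{dh}{\max\{\tau,\varphi(h)\}^2}
\le\frac{16LJ}{7\sigma}.
$$

The last inequality follows by direct integration. In case (c) it uses $\Delta\le V_0^2/\mu$.

Call a phase *long* if $LT_r/W_r>\eta/8$. There are at most $8Y/\eta$ long phases. Let $M'$ be the number of the other phases among the first $M-1$. For each of them, $\ln(W_{r+1}/W_r)\le-\eta/8$. For a long phase, Lemma 2(b) gives $\ln(W_{r+1}/W_r)\le LT_r/W_r$. Therefore

$$
\ln\tau<\ln W_M\le\ln V_0+Y-\frac{\eta M'}8.
$$

It follows that

$$
M\le1+\frac8\eta\Bigl(\ln\frac{V_0}\tau+2Y\Bigr)\le\frac8\eta\Bigl(1+\ln\frac{V_0}\tau+\frac{5LJ}\sigma\Bigr).
$$

This bounds the total number of phases. Multiplying by the bound of Lemma 2(a) gives (8). ∎

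### Proof of Corollary 1

A convex quadratic function on a polytope has quadratic growth (see Beck and Shtern [26]). That is, there is $\mu>0$ such that $F(z)-F_{\min}\ge\mu\|z-\hat z\|_1^2$ on $\mathcal F$, where $\hat z$ is an optimal solution nearest to $z$. Together with (12), this gives $V^2\ge\mu(F-F_{\min})$. In particular, the algorithm can stop only at an optimal solution.

Suppose that it does not stop. By Theorem 1(c), for small $\varepsilon$ an iterate with $V\le\varepsilon$ appears within $O(\ln(1/\varepsilon))$ iterations. From then on, $F-F_{\min}\le\varepsilon^2/\mu$. So $H_k=F(z(k))-F_{\min}$ decays geometrically. By (6),

$$
t_k\le\frac{2H_k}{\sigma V_k}\le\frac2\sigma\sqrt{\frac{H_k}\mu}.
$$

The step lengths decay geometrically as well, and the limit of $z(k)$ is optimal. ∎

### Proof of part (a) of Theorem 2

Use the run of Section V-A. All partial derivatives in (9) equal $\pm1$, so $V\le1$. The circuit that lowers $u_0'$ and raises all $u_j'$ with $j\ge1$ has violation $1$. It is feasible at every iterate and at the limit, because $u_0'=1$. Hence $V=1$ at all these points.

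Step 1 has violation $((\chi-1)-1)/\chi$, and step 2 has violation $(1-1+(\chi-2))/\chi$. Both equal $1-2/\chi$. ∎

### Proof of part (b) of Theorem 2

Put $\varepsilon=1/(\chi-1)\le1/3$, $a=6\tau\varepsilon/L$ and $R=(M+1)a$, where $M\ge1$ is an integer. Consider

$$
F=-2\tau(z_1+z_2)+\frac L2(z_1-z_2)^2,\qquad\sum_{j=3}^nz_j=\varepsilon(z_1-z_2+a).
$$

All lower bounds are zero. The upper bounds are $R$ for $z_1,z_2$, then $\varepsilon a/(2(n-3))$ for $z_3,\dots,z_{n-1}$, and $3\varepsilon a/2$ for $z_n$. All circuits are pairs, and the imbalance is $(1+\varepsilon)/\varepsilon=\chi$.

Write $\zeta=z_1-z_2$. On $\mathcal F$ we have $|\zeta|\le a$, so $L|\zeta|\le2\tau$. Thus both $-\partial_1F=2\tau-L\zeta$ and $-\partial_2F=2\tau+L\zeta$ are nonnegative.

If $\zeta\le-a/2$, a circuit that raises $z_1$ and some $z_j$ with $j\ge3$ has violation

$$
\frac{2\tau-L\zeta}{1+\varepsilon}\ge\frac{2\tau+3\tau\varepsilon}{1+\varepsilon}>2\tau.
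$$

Every other circuit has violation at most $2\tau$.

Start from $z_2=a$, with all other variables zero, and break ties by the smallest index. Then $V_0\le4\tau$. The first $n-3$ steps fill $z_3,\dots,z_{n-1}$ and bring $\zeta$ from $-a$ to $-a/2$. The next step fills $z_n$ and brings $\zeta$ to $a$. By symmetry, the following $n-2$ steps raise $z_2$ and empty $z_3,\dots,z_n$.

After $r$ such sweeps, $\max\{z_1,z_2\}=(r+1)a$. So $M$ sweeps take place, and $N\ge(n-2)M$. Finally,

$$
D\le3R\le\frac{36M\tau\varepsilon}L,\qquad\Delta\le4\tau R\le\frac{48M\tau^2\varepsilon}L,
$$

which gives the stated bound. Since points with $z_1=z_2=R$ are feasible, $D$ and $\Delta$ tend to infinity with $M$. ∎

### Proof of part (c) of Theorem 2

Take $z_1,\dots,z_4\in[0,2]$, and write $X=z_1-z_2$ and $Y=z_3-z_4$. The constraints are

$$
z_5=\varepsilon(X-2Y),\quad z_6=\varepsilon(X+2Y),\quad z_7=\varepsilon(X-Y),\quad z_8=\varepsilon(X+Y),
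$$

with $z_5,z_6\ge0$ and with $z_7,z_8$ unbounded. The objective is $F=\lambda X-(z_1+z_2+z_3+z_4)$.

The kernel is parametrized by the first four coordinates. Up to scaling, the first four coordinates of the circuits form a finite set that does not depend on $\varepsilon>0$.

At most two of these four entries are nonzero. Indeed, the coordinates that vanish on a circuit must have rank three as functionals on the kernel. If three of the first four entries were nonzero, two of the last four would vanish. Then $X=Y=0$, all of the first four entries would be nonzero, and the rank would be two.

In the limit $\varepsilon=\lambda=0$, the selection score is therefore at most $2^{1-1/p}$. As $p>1$, equality requires two equal positive entries. Among such directions, only two decrease $X$:

$$
d^+=(0,1,1,0,-3\varepsilon,\varepsilon,-2\varepsilon,0),\qquad d^-=(0,1,0,1,\varepsilon,-3\varepsilon,0,-2\varepsilon).
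$$

Both are circuits. Choose a small $\lambda>0$, and then a small $\varepsilon>0$. The scores of $d^\pm$ are now strictly larger than those of all other circuits.

Start from $(z_1,\dots,z_4)=(1,0,0,1/2)$, where $X=1$ and $z_6=0$. Here $d^+$ is feasible and $d^-$ is not. The step is $(2X/3)d^+$. It makes $z_5=0$ and divides $X$ by three. Then $d^-$ does the same with the roles of $z_5,z_6$ exchanged, and so on forever.

The step multipliers add up to $1$, so $z_1,\dots,z_4$ never exceed $3/2$. The circuit that raises $z_1$ and $z_2$ has violation $1$, and it is feasible at all iterates and at the limit.

For the last assertion, take $p=2$ and add $\frac\delta2\|z\|_2^2$ to $F$. If $\delta>0$ is small, the strict ranking of the scores persists on $\mathcal F$, the steps remain clipped, and $V\ge1/2$ at all iterates and at the limit. The unclipped gain is the squared score divided by $2\delta$, so the run is unchanged. ∎

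### Proof of Theorem 3

The implication (a)$\Rightarrow$(b) is immediate.

**(c)$\Rightarrow$(a).** On $\{Az=b\}$, each removed coordinate is constant or an affine function of one kept coordinate. Transfer its bounds to that coordinate. Drop the coordinates whose interval is now a single point, and rescale the others so that all nonzero coefficients of the disjoint equations equal $1$.

This is an affine bijection onto a problem of imbalance $2$. It maps feasible circuits to feasible circuits and clipped steps to clipped steps, and it changes 1-norms by bounded factors. A free run thus becomes a free run with some tolerance $\tau'>0$, satisfying (6) and (7) for a sufficiently large $L$. If it takes any step, it obeys the $\sigma$-rule with $\sigma=\tau'/V_{\max}>0$, where $V_{\max}$ refers to the new problem. Theorem 1 shows that it is finite.

**(b)$\Rightarrow$(c).** Suppose that $A$ does not split. We construct an infinite free run in three steps.

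*Step 1: two coupled equations.* Let $\mathcal R=\mathcal K^\perp$. Because redundant coordinates were removed, each nonzero vector of $\mathcal R$ has at least three nonzero entries. The space $\mathcal R$ is spanned by its minimal-support vectors. As $A$ does not split, there are two non-proportional ones, $a$ and $a'$, whose supports $S$ and $S'$ intersect. With $a$ fixed, choose such an $a'$ with $|S'\setminus S|$ as small as possible. Neither support contains the other. Put $U=S\cup S'$.

We claim that every vector of $\mathcal R$ supported in $U$ lies in the span of $a$ and $a'$. Suppose that some vector does not. Subtract a multiple of $a'$ so that it vanishes at one index of $S'\setminus S$. The result is not a multiple of $a$, so it has a nonzero entry in $S'\setminus S$. Some summand $a''$ of its conformal decomposition also has such an entry.

The part of the support of $a''$ outside $S$ is then a nonempty proper subset of $S'\setminus S$. If this support meets $S$, we contradict the choice of $a'$. Otherwise it is a proper subset of $S'$, which contradicts the minimality of $S'$. This proves the claim.

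Consequently, the projection of $\ker A$ onto $U$ is

$$
\mathcal K_U=\{d\in\mathbb R^U:\ a\cdot d=a'\cdot d=0\}.
$$

*Step 2: an infinite run for $\mathcal K_U$.* The nonzero columns $(a_i,a_i')$, $i\in U$, fall into classes of parallel vectors. There are at least three classes, because $S\setminus S'$, $S'\setminus S$ and $S\cap S'$ are nonempty. The complement of a class in $U$ is the support of a nonzero vector of $\mathcal R$, so it has at least three elements.

Suppose that there are exactly three classes. Then two of them have at least two elements each. Take two indices from each of these classes and one from the third. After rescaling these coordinates and recombining the equations, the directions supported on the five indices are the solutions of

$$
u_0+u_1+u_1'=0,\qquad u_0+u_2+u_2'=0.
$$

The run of Section V-A with $\chi=3$ moves only these five variables, and we use it.

Suppose that there are at least four classes, and take four pairwise nonparallel columns. The vectors of $\mathcal K_U$ supported on them form a plane. The four coordinates vanish on four distinct lines of this plane, and the nonzero vectors of these lines have minimal support.

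Choose two adjacent lines, and let $\xi_1,\xi_2$ be the corresponding coordinates. Choose their signs so that the open quadrant $\xi_1,\xi_2>0$ meets none of the lines. In these coordinates, the other two lines are spanned by $(-1,\lambda_1)$ and $(1,-\lambda_2)$ with $0<\lambda_1<\lambda_2$.

Impose $\xi_1,\xi_2\ge0$, and minimize $\lambda\xi_1+\xi_2$ with $\lambda_1<\lambda<\lambda_2$. Both directions are descent directions. Alternating between them gives the infinite run of clipped steps

$$
(1,0)\to(0,\lambda_1)\to(\lambda_1/\lambda_2,0)\to\cdots
$$

In both cases the run uses finitely many minimal-support directions of $\mathcal K_U$, with summable step multipliers.

*Step 3: lifting.* Extend each such direction $d$ to a vector of $\ker A$, and decompose that vector conformally. Some summand has a nonzero restriction to $U$. By the minimality of the support of $d$, this restriction is a positive multiple of $d$. So $d$ is the restriction of a circuit of $A$.

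Take any $z(0)$ with the required values on the chosen coordinates, and set $b=Az(0)$. Follow the lifted circuits with the same multipliers and the same linear objective. The iterates are bounded. Keep the bounds that clip the steps, and make all other bounds finite but too wide to be reached.

Every step is now an exact line search, and the violations take finitely many positive values. For $\tau$ below these values we have an infinite free run, which contradicts (b). ∎

### Proof of parts (a) and (b) of Theorem 4

Part (a) is Theorem 1(b) with $\chi=3$, $n=2l$, $D\le2lC$ and $1/\sigma<3$.

For (b), let $\bar z$ be the feasible point with

$$
\alpha=(0,\tfrac18,0,\tfrac18),\qquad\beta=(\tfrac18,0,\tfrac18,0).
$$

Here $\alpha_i+\beta_i=C$ for all $i$, so the privileged term has zero gradient. Since $\sum_j\alpha_jy_jx_j=1/4$,

$$
\nabla_\alpha F(\bar z)=(\tfrac14,-\tfrac34,\tfrac14,-\tfrac34),\qquad\nabla_\beta F(\bar z)=0.
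$$

Every circuit, feasible or not, has violation at most $1/2$ at $\bar z$. The feasible triple that lowers $\beta_1$ and raises $\alpha_2,\alpha_4$ attains this value. Hence $V(\bar z)=1/2$.

Start from $\alpha=(\varepsilon_1,\frac18-\varepsilon_1,\varepsilon_2,\frac18-\varepsilon_2)$, with small $\varepsilon_1,\varepsilon_2>0$ and the same $\beta$. Perform the rounds of Section V-A with

$$
(u_0,u_1,u_1',u_2,u_2')=(\beta_2/2,\alpha_1,\alpha_2,\alpha_3,\alpha_4).
$$

Each round leads to a point of the same form, with the larger of $\varepsilon_1,\varepsilon_2$ replaced by their difference. The whole path stays within $O(\varepsilon_1+\varepsilon_2)$ of $\bar z$.

At $\bar z$, the two kinds of step have violations $(\frac14+\frac14)/3$ and $(-\frac14+\frac34)/3$, both equal to $1/6$. We have $\tau<1/6$ and $\sigma/2<1/6$. By continuity of the gradient, for small $\varepsilon_1,\varepsilon_2$ these violations exceed both $\tau$ and $\sigma V$ along the whole path. In particular, exact line search clips every step.

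If $\varepsilon_1/\varepsilon_2$ is irrational, the run is infinite and converges to $\bar z$. If $\varepsilon_1=M\varepsilon_2$ is rational, with $M$ an integer, the run has at least $2(M-1)$ iterations. ∎

### Proof of part (c) of Theorem 4

Assume that the run is infinite. By (6), $\sum_kt_k<\infty$. So the iterates converge, and the gradients tend to some vector $\bar g$.

Call a variable *recurrent* if it passes from a positive value to zero infinitely often. A recurrent variable is raised infinitely often. Any other variable is eventually always positive or always zero.

Discarding finitely many iterations, we may assume the following. Every step is clipped, by (7). Only recurrent variables become zero. Every selected circuit is selected infinitely often, so its violation with respect to $\bar g$ is at least $\tau$.

*Step 1.* Infinitely many triples lower two recurrent variables. Otherwise, from some point on, each step lowers exactly one recurrent variable. The step empties this variable, and each other recurrent variable either stays unchanged or grows by the same amount. The smallest positive value of a recurrent variable then never decreases. This contradicts $t_k\to0$.

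*Step 2.* If a group $G$ has recurrent variables, let $i_G$ be one of them with the largest $\bar g_i$. A pair cannot raise $i_G$, because the lowered variable would be recurrent and have a larger value of $\bar g$. So $i_G$ is raised by infinitely many triples.

By Step 1, this applies to $G_+$ and $G_-$. A triple that raises $i_{G_+}$ empties a variable of $G_*$, so it applies to $G_*$ too. Thus every group also has a recurrent variable $j_G$ that is lowered by infinitely many triples, and

$$
\bar g_{j_G}\le\bar g_{i_G}. \tag{13}
$$

*Step 3.* Let $G$ be one of the two fixed groups, and put $\bar m_G=\min_{i\in G}\bar g_i$. A variable of $G$ that is raised by triples is extreme infinitely often, so its value of $\bar g$ is $\bar m_G$. This holds for $i_G$, and hence for all recurrent variables of $G$.

Now take $i\in G$ with $\bar g_i>\bar m_G$. It is not recurrent. Whenever a sufficiently late triple lowers $j_G$, we have $z_i=0$, because $j_G$ is extreme. So $z_i$ is eventually always zero, and no selected circuit lowers it. Consequently, the member of every selected triple in $G$ has the value $\bar m_G$.

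*Step 4.* Let $H$ be the third group. Take a selected triple that raises $i_H$ and one that lowers $j_H$. They have opposite signs in each group, so by Step 3 the contributions of the two fixed groups cancel. The sum of their violations with respect to $\bar g$ is

$$
\frac{\bar g_{j_H}-\bar g_{i_H}}3\le0,
$$

by (13). But each of the two violations is at least $\tau$. This contradiction completes the proof. ∎
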